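\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\smallskip\textbf{#1}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{The Worst-Case Convergence Time of Dynamic Routing between Capsules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capsule networks connect consecutive layers by an iterative procedure called dynamic routing.
Ye, Li and Shen showed that every iteration decreases a concave objective function, but their analysis does not say how long the procedure takes to settle.
In this paper, we show that the worst-case time is a tower of exponentials, and we bound the height of the tower from both sides.
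For $M$ input capsules and a fixed number $N\ge2$ of output capsules of fixed dimension $d\ge2$, we construct integer predictions, of size polynomial in $M$, that force height $\Omega(M^{Nd-N-1})$.
If $d$ is unrestricted, two output capsules force height $2^{\Omega(M)}$, and one of them appears switched off for that whole time before it becomes active.
These bounds hold for the standard zero initialization and for all initial logits in $[-1,1]$.
Conversely, we prove that routing expands volume in the space of logits.
We deduce that, from random initial logits and for predictions with polynomially many bits, it settles at a local minimum within a tower of height $\min\{O(M^{Nd-1}),2^{O(M)}\}$ with high probability.
\end{abstract}

\section{Introduction}
Capsule networks \cite{sabour,hinton} were introduced to model the relations between parts and objects, which convolutional networks capture only indirectly.
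Each of $M$ input capsules makes a prediction in $\mathbb R^d$ for each of $N$ output capsules.
Dynamic routing \cite{sabour} then repeatedly strengthens the links whose predictions agree with the current outputs.
In practice it is stopped after about three iterations.

Several studies ask what happens when it is not stopped.
Wang and Liu \cite{wang} described part of the procedure as an optimization step.
Paik, Kwak and Kim \cite{paik} found that repeated routing polarizes the link strengths.
Ye, Li and Shen \cite{ye} identified a concave objective $\Psi$ of the coupling matrix $C$, and proved that each iteration decreases it by at least $\|C(r+1)-C(r)\|_F^2$.
In their experiments, some output capsules shrink to zero within a few iterations and are regarded as filtered out.
Their inequality gives a step of length at most $\varepsilon$ within $O(\varepsilon^{-2})$ iterations, but large steps may follow it.
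Chen and So \cite{chenso} have since proved convergence of the iterates of entropic mirror descent, of which routing is an instance, for subanalytic objectives.
Their linear rates are local.
We know of no published bound, upper or lower, on the time after which routing has settled.

Lower bounds are known for related methods.
Gradient descent can need exponential time to pass a chain of saddle points \cite{du}, and softmax policy gradient can need time doubly exponential in the effective horizon \cite{li}.
The closest work is that of Anagnostides et al.\ \cite{ana}, which builds on \cite{pan}.
To reach an approximate equilibrium of a potential game, multiplicative weights can need $2^{\Omega(m\log m)}$ rounds with $m$ actions, and fictitious play can need a number of rounds doubly exponential in the number of players.
These constructions design the objective, whereas in routing only the predictions can be chosen.
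The bounds of \cite{ana} also concern the first approximately stationary point, whereas we study the last large change of the iterate.

In this paper, we show that the convergence theorem of \cite{ye} admits no elementary time bound, and we locate the true order of growth.
Let $\tow(0)=1$ and $\tow(h+1)=e^{\tow(h)}$, and let $\log^*x$ be the least $h$ with $\tow(h)\ge x$.
For fixed $N,d\ge2$ and random initial logits, the worst-case settling time is $\tow(h)$ with
\begin{equation*}
\Omega(M^{Nd-N-1})\le h\le O(M^{Nd-1}).
\end{equation*}
For fixed $N$ and unrestricted $d$, we obtain $h=2^{\Theta(M)}$.
The lower bounds also hold for zero initial logits.

The lower bound comes from ties.
If an unused link has neither an advantage nor a disadvantage in agreement, it is driven only by its own contribution to the output.
Starting from the logit $-D$, it then needs about $e^D$ iterations to switch on.
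Meanwhile the other logits grow linearly, so the next tie starts from a logit of order $-e^D$.
We build a counter that produces many ties in succession and uses only one coordinate per digit.
Three ingredients follow \cite{pan,ana}: a path with one improving move at a time, the accumulation of logit gaps along it, and a large first step onto the path.
Counters in symmetric threshold networks go back to work such as \cite{haken,sima}.
For the upper bound we track volume in the space of logits, an idea that Cheung and Piliouras \cite{cheung} used to prove chaos in zero-sum games.
Here it forces polarization, and it limits how long routing can stay at a tie.

The paper is organized as follows.
Section 2 constructs the counter and analyzes a logistic iteration on it.
Section 3 realizes this iteration by dynamic routing and then proves the upper bound.
Section 4 gives concrete examples, and Section 5 concludes.

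\section{Threshold Systems and the Logistic Iteration}
We first work with a simpler model, whose units will later become input capsules.
Throughout, $\|\cdot\|$ is the Euclidean norm and $\ee_0,\dots,\ee_k$ is the standard basis of $\mathbb R^{k+1}$.

\subsection{Pivot Paths}

\head{Definition 2.1} A \emph{threshold system} has $m$ units with nonzero vectors $u_i\in\mathbb Z^{k+1}$ and thresholds $\tau_i\in\frac12\mathbb Z$.
Given an \emph{offset} $a\in\mathbb Z^{k+1}$, the \emph{position} and the \emph{fields} at $x\in[0,1]^m$ are
\begin{equation*}
y(x)=a+\sum_i x_iu_i,\qquad h_i(x)=\ip{u_i}{y(x)}-\tau_i .
\end{equation*}
In a state $x\in\{0,1\}^m$, unit $i$ is \emph{on} if $x_i=1$, and its \emph{margin} is $(2x_i-1)h_i(x)$.
The state is \emph{stable} if all margins are positive.

A \emph{pivot path} is a sequence of states $x^0,\dots,x^P$ with $x^P$ stable and the following property.
For $p<P$, exactly one unit, the \emph{pivot}, has nonpositive margin at $x^p$, and flipping it gives $x^{p+1}$.
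The step is a \emph{tie} if this margin is zero, and is \emph{strict} otherwise.

\smallskip
Nonzero margins have absolute value at least $1/2$.
A flip changes the margin $\mu$ of unit $i$ to $\|u_i\|^2-\mu$, so consecutive pivots are different.

\head{Definition 2.2} A \emph{shuttle of level $\ell$} is a threshold system in the span of $\ee_0,\dots,\ee_\ell$, with states $x^-=0$ and $x^+$, and offsets $a^-$ and $a^+$ that differ by a nonzero multiple of $\ee_\ell$.
For both signs we require:
\begin{enumerate}
\item[S1)] With offset $a^\pm$ there is a pivot path from $x^\mp$ to $x^\pm$, called a \emph{run}. Its final position is denoted by $z^\pm$.
\item[S2)] Every earlier position $y$ of this run satisfies $\pm\ip{\ee_\ell}{z^\pm-y}\ge1$.
\item[S3)] The state $x^\pm$ is also stable with offset $a^\pm\pm\ee_\ell$.
\end{enumerate}

\head{Lemma 2.1} Let $n\ge2$ and $L_\ell=3(21n)^\ell$.
For every $\ell\ge0$ there is a shuttle of level $\ell$ with $3n\ell+1$ units such that:
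\begin{enumerate}
\item One unit, the \emph{base}, has vector $\ee_0$ and threshold $0$. Every other vector has the form $\omega\ee_{l-1}+\omega'\ee_l$ with $\omega'\ge2|\omega|>0$.
\item $\|a^\pm\|+1+\sum_i\|u_i\|\le L_\ell$ and $|\tau_i|\le L_\ell^2$.
\item Each run has $n^\ell$ ties, all with the base as pivot. There are $2\ell$ strict steps before the first tie, $\ell$ after the last, and at most $3\ell$ between consecutive ties.
\end{enumerate}

\head{Proof} For $\ell=0$, take the base alone, with $x^+=1$, $a^+=0$ and $a^-=-\ee_0$.
Each run is a single tie, and all conditions are immediate.

Given the shuttle of level $\ell-1$, put $E=L_{\ell-1}\ge3$ and $g=\ee_{\ell-1}$.
Let $o_0,o_1,\dots$ be the sequence of period six that begins with
\begin{equation*}
a^--g,\quad a^-,\quad a^+,\quad a^++g,\quad a^+,\quad a^- .
\end{equation*}
Then $w_t=o_t-o_{t-1}$ is a nonzero multiple of $g$ of length at most $2E$, and $w_t=\pm g$ unless $t\equiv2\pmod3$.
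Put $z_t=z^+$ for $t\equiv3,4$ and $z_t=z^-$ for $t\equiv0,1\pmod 6$.
For $t=1,\dots,3n$, add a unit with vector $w_t+4E\ee_\ell$ and threshold $16E^2(t-\frac12)+\sigma_t$, where
\begin{equation*}
\sigma_t=\begin{cases}
\ip{w_t}{z_t}+4E^2-\frac12,& t\equiv0\pmod3,\\
\ip{w_t}{z_t}-4E^2+\frac12,& t\equiv1\pmod3,\\
0,& t\equiv2\pmod3.
\end{cases}
\end{equation*}
The new offsets are $o_0\pm3E\ee_\ell$.

Suppose that exactly the first $q$ new units are on.
Then the old units see the offset $o_q$, and their position $y$ satisfies $\|y\|\le E$.
The field of the new unit $t$ is
\begin{equation}\label{field}
16E^2\left(q-t+\tfrac12\right)\pm12E^2+\xi_t ,
\end{equation}
where $\xi_t=\ip{w_t}{y}-\sigma_t$.
In the three cases above, $\xi_t/E^2$ lies in $[-5,-3]$, $[3,5]$ and $[-2,2]$, respectively.

Take the upper sign in (\ref{field}).
All new units have positive margin, except possibly $t=q+1$, whose field is $4E^2+\xi_t$.
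This field is positive if $t\not\equiv0\pmod3$, and equals $\ip{w_t}{y-z_t}+\frac12$ otherwise.
Start with $q=0$ and the old state $x^-$.
That state is stable for $o_0$ and $o_1$, so units 1 and 2 flip by strict steps.
The old units now see $a^+$ and perform their run to $x^+$.
By S2, the field of unit 3 is at most $-\frac12$ before this run ends, and is $\frac12$ at its end.
So unit 3 then flips by a strict step.
Since $x^+$ is stable for $o_3$ and $o_4$, units 4 and 5 flip next.
The old units then run back to $x^-$, and unit 6 flips.
This continues up to $q=3n$, where the state is stable.
We take that state as the new $x^+$.

Take the lower sign and start from that state.
All new units have positive margin, except possibly $t=q$, whose field is $-4E^2+\xi_t$.
This field is negative if $t\not\equiv1\pmod3$, and equals $\ip{w_t}{y-z_t}-\frac12$ otherwise.
Thus in each triple the two highest units flip off while the old state is stable.
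The old units then perform a run that ends at $z_t$, where $t$ is the lowest unit of the triple.
By S2, the field of $t$ is at least $\frac12$ before this run ends, and is $-\frac12$ at its end.
So $t$ then flips by a strict step.
The path ends in the stable state $0$, which proves S1.

The last step of either run flips a new unit, and $q$ is monotone along the run, which gives S2.
Adding $\pm\ee_\ell$ to the offset increases the margins of the new units in the final state and leaves the others unchanged, which gives S3.
Each new run consists of $n$ repetitions of two strict steps, an old run, and one strict step.
This gives 3).
Statement 1) is clear.
Statement 2) follows from $4E+1+18nE\le21nE$ and $|\tau_i|\le48nE^2$. \eop

\head{Definition 2.3} For $k\ge1$, the \emph{counter} is the shuttle of level $k$ with one more unit $f$, the \emph{flag}.
The flag has vector $-\ee_k$ and threshold $\frac12-\ip{\ee_k}{z^+}$.
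The offset is $a=a^++\ee_k$, and in the initial state $x^0$ only the flag is on.

\smallskip
While the flag is on, the shuttle sees the offset $a^+$, and the field of the flag is $\ip{\ee_k}{z^+-y}-\frac12$.
By S2 and S3, the counter has a pivot path that consists of the run to $x^+$ followed by a strict flip of the flag.
It has $n^k$ ties and never more than $3k$ consecutive strict steps.

\subsection{The Logistic Iteration}
We now let each unit carry a logit that moves approximately in proportion to its field.
High accuracy is needed only for the base, which we index by $0$.

\head{Theorem 2.1} Let $L\ge\max\{L_k+1,1000\}$ and $\Lambda\ge L^{9k+5}$.
For the units of the counter, let $\beta_i(r)$ be real sequences and put $x_i(r)=1/(1+e^{-\beta_i(r)})$.
Suppose that for all $i$ and all $r\ge1$,
\begin{gather}
|\beta_i(r+1)-\beta_i(r)-\Lambda h_i(x(r))|\le20,\label{D1}\\
\beta_0(r+1)-\beta_0(r)=\lambda(r)\big(h_0(x(r))+\varepsilon(r)\big),\label{D2}\\
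(2x_i^0-1)\beta_i(1)\ge\Lambda L^{9k+5},\label{D3}
\end{gather}
where $\Lambda/2\le\lambda(r)\le2\Lambda$ and $|\varepsilon(r)|\le e^{-\Lambda r/2}$. Then:
\begin{enumerate}
\item $x_f(r)\ge1-e^{-\sqrt\Lambda}$ for $1\le r\le\tow(n^k)$;
\item $x_f(r)-x_f(r+2)\ge0.98$ for some $r\ge\tow(n^k)$;
\item $x_f(r)\to0$.
\end{enumerate}

\head{Proof} On the cube we have $|h_i|\le2L^2$ and
\begin{equation}\label{lip}
|h_i(x)-h_i(x')|\le L^2\|x-x'\|_\infty .
\end{equation}
So no logit moves by more than $3\Lambda L^2$ in one iteration.
The \emph{depth} of unit $i$ relative to $x^p$ is $(2x_i^p-1)\beta_i$.
A unit of depth $D$ satisfies $|x_i-x_i^p|\le e^{-D}$.
Put $A=\Lambda/(10L^2)\ge\sqrt\Lambda$.

We construct times $1=r_0<r_1<\dots<r_P$ with two properties.
At time $r_p$, all depths relative to $x^p$ are at least $A$.
If $p<P$, the depth of the pivot is $\Lambda D_p$ with $D_p\ge L^5$.
Both hold for $p=0$ by (\ref{D3}).

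\emph{Waiting.} Given $r_p$ with $p<P$, let $\theta(r)=|x_i(r)-x_i^p|$ for the pivot $i$.
Let $r^*=r_p+\nu_p$ be the first time from $r_p$ on with $\theta>1/(4L^2)$.
For $r_p\le r<r^*$, induction and (\ref{lip}) show that all fields are within $1/4$ of their values at $x^p$, and that every other unit gains depth at least $\Lambda/5\ge A$ per iteration.
If the step is strict, the pivot loses depth at least $\Lambda/5$ per iteration, so $r^*$ is finite.

If the step is a tie, then by (\ref{D2}) the pivot loses depth $\lambda(r)(\theta(r)+\varepsilon'(r))$, where
\begin{equation*}
|\varepsilon'(r)|\le2L^2e^{-A(1+r-r_p)} .
\end{equation*}
These errors contribute at most $8\Lambda L^2e^{-A}\le1$ in total.
Hence the depth never exceeds $\Lambda D_p+1$.
So $\theta$ is bounded away from zero, and $r^*$ is again finite.
As long as the depth is at least $\Lambda D_p-2$, we have $\theta\le e^{2-\Lambda D_p}$.
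At time $r^*$ the depth is below $\ln(4L^2)<\Lambda D_p-2$.
Therefore a tie satisfies
\begin{equation}\label{tie}
\nu_p\ge\frac{e^{\Lambda D_p-2}}{2\Lambda}\ge10\Lambda e^{D_p}.
\end{equation}
For either kind of step,
\begin{equation}\label{strict}
\nu_p\ge\frac{\Lambda D_p-\ln(4L^2)}{3\Lambda L^2}\ge\frac{D_p}{4L^2}\ge30L^2 .
\end{equation}

\emph{Flipping.} Put $r_{p+1}=r^*+1$.
The point $x(r^*)$ is within $e^{-A}$ of the segment $[x^p,x^{p+1}]$ in the maximum norm.
The field of the pivot, signed in the direction of its flip, is at least $\theta(r^*)-L^2e^{-A}\ge1/(5L^2)$.
Its new depth relative to $x^{p+1}$ is therefore at least $2A-20-\ln(4L^2)\ge A$.
A unit that is the pivot at neither $x^p$ nor $x^{p+1}$ has margin at least $1/2$ at both ends of the segment, so it gains depth.
The next pivot, if there is one, has depth at least $\Lambda\nu_p/5-3\Lambda L^2\ge\Lambda\nu_p/10$.
By (\ref{tie}) and (\ref{strict}),
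\begin{equation*}
D_{p+1}\ge\begin{cases}
L^{9k+5}e^{D_p}&\text{after a tie},\\
D_p/L^3&\text{after a strict step}.
\end{cases}
\end{equation*}
We have $D_0\ge L^{9k+5}$, and at most $3k$ strict steps are consecutive.
So $D_{p+1}\ge L^5$, which completes the construction.

The same recursion shows that $D_{p'}\ge e^{D_p}$ for consecutive ties $p<p'$.
By (\ref{tie}), the $h$-th tie lasts at least $\tow(h)$ iterations.
Thus $r_{P-1}>\tow(n^k)$.
The flag has depth at least $A$ up to time $r_{P-1}$, which gives 1).
Statement 2) holds with $r=r^*-1$ in the last step.
From $r_P$ on, all units gain depth at least $\Lambda/5$ per iteration, which gives 3). \eop

\section{The Convergence Time of the Dynamic Routing Algorithm}

\subsection{The Dynamic Routing Algorithm}
We use the notation of \cite{ye}, with $N\ge2$.
Put $\psi(z)=z-\arctan z$ and $\chi(s)=\psi(\|s\|)$.
Given predictions $\hat u_{j|i}\in\mathbb R^d$ and initial logits $B(0)=(b_{ij}(0))$, the algorithm computes
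\begin{align*}
c_{ij}(r)&=e^{b_{ij}(r)}\Big/\sum\nolimits_{j'}e^{b_{ij'}(r)},\\
s_j(r)&=\sum\nolimits_i c_{ij}(r)\hat u_{j|i},\\
v_j(r)&=\frac{\|s_j(r)\|\,s_j(r)}{1+\|s_j(r)\|^2}=\nabla\chi(s_j(r)),\\
b_{ij}(r+1)&=b_{ij}(r)+\ip{\hat u_{j|i}}{v_j(r)} .
\end{align*}
The last inner product is the \emph{agreement}.
The standard choice is $B(0)=0$, and \cite{sabour} also allows other initial logits as priors.
Write $S=S(C)=(s_1,\dots,s_N)$ and $F(S)=\sum_j\chi(s_j)$.
The objective of \cite{ye} is $\Psi(C)=-F(S(C))$, minimized over row-stochastic matrices.

\head{Definition 3.1} The \emph{settling time} $T$ is the least index such that $|c_{ij}(r)-c_{ij}(r')|\le1/2$ for all $i,j$ and all $r,r'\ge T$.

\head{Lemma 3.1} For every $B(0)$,
\begin{equation}\label{descent}
\Psi(C(r))-\Psi(C(r+1))\ge\|C(r+1)-C(r)\|_F^2 .
\end{equation}
Moreover, $\chi$ is twice continuously differentiable, $\|\nabla\chi\|\le1$, and
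\begin{equation}\label{hess}
\frac{\|s\|}{(1+\|s\|^2)^2}I\preceq\nabla^2\chi(s)\preceq I .
\end{equation}
If $\|s\|,\|p\|\le R$, then
\begin{equation}\label{cubic}
\chi(s)-\chi(p)-\ip{\nabla\chi(p)}{s-p}\ge\frac{\|s-p\|^3}{32(1+R^2)^2}.
\end{equation}

\head{Proof} At $\|s\|=z$, the eigenvalues of the Hessian are $2z/(1+z^2)^2$ and $z/(1+z^2)$, which gives (\ref{hess}).
For some $t_0$ we have $\|p+t(s-p)\|\ge|t-t_0|\,\|s-p\|$ for all $t$.
Since $\int_0^1(1-t)|t-t_0|\,dt\ge1/32$, Taylor's formula gives (\ref{cubic}).

Inequality (\ref{descent}) is Theorem 3.1 of \cite{ye}, and it does not depend on the initialization.
Indeed, by concavity its left side is at least $\ip{B(r+1)-B(r)}{C(r+1)-C(r)}$.
This is the sum of the symmetrized Kullback--Leibler divergences of the rows, and Pinsker's inequality applies. \eop

\subsection{The Lower Bound}

\head{Theorem 3.1} Let $N,d,n\ge2$ and $W\in\{N-1,N\}$, and suppose that
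\begin{equation*}
1\le k\le W(d-1)-1,\qquad M\ge3nk+2N+2 .
\end{equation*}
There are integer predictions with $O(k^2\log M)$ bits per coordinate such that, for every $B(0)\in[-1,1]^{M\times N}$:
\begin{enumerate}
\item $T>\tow(n^k)$;
\item $\Psi(C(r))$ exceeds its limit by at least $0.48$ for all $r\le\tow(n^k)$;
\item if $W=N-1$, then $\|v_N(r)\|<10^{-100}$ for $1\le r\le\tow(n^k)$, but $\|v_N(r)\|\to100/101$.
\end{enumerate}

\head{Proof} We realize the counter in the first $W$ output capsules. Put
\begin{equation*}
L=N(1500n)^k,\qquad\Gamma=L^{9k+6},\qquad\Lambda=\Gamma^{20},
\end{equation*}
and $\zeta=\sum_{l=0}^k3000^l\ee_l$, so that $\|\zeta\|\le L$.
Split the coordinates $0,\dots,k$ into $W$ possibly empty blocks of size at most $d-1$.
For $y\in\mathbb R^{k+1}$, let $y^{(j)}\in\mathbb R^{d-1}$ be its $j$-th block, padded with zeros.
For $w\in\mathbb R^{d-1}$ and $t\in\mathbb R$, write
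\begin{equation*}
[w,t]=(\Lambda^2w,\Lambda t)\in\mathbb R^d .
\end{equation*}

\emph{The predictions.} We use the following input capsules.
\begin{itemize}
\item A unit $i$ whose vector lies in one block $j$ predicts $[u_i^{(j)},-\tau_i]$ for output $j$. We set $\beta_i=\ln(c_{ij}/(1-c_{ij}))$. The base and the flag are of this kind.
\item Any other unit $i$ meets two blocks $j,j'$ and is called a \emph{bridge}. It predicts $[u_i^{(j)},\Gamma^3-\tau_i]$ for output $j$ and $[-u_i^{(j')},\Gamma^3]$ for output $j'$. We set $\beta_i=b_{ij}-b_{ij'}$.
\item For each $j\le W$, an \emph{anchor} predicts $[a_j,\Lambda^2]$ for output $j$. Here $a_j$ is $a^{(j)}$ plus the sum of $u_i^{(j)}$ over the bridges whose second block is $j$.
\item For each $j\le W$, a \emph{starter} predicts $[-\Gamma\zeta^{(j)},-\Gamma^3]$ for output $j$.
\end{itemize}
If $W=N-1$, the flag also predicts $(10,0,\dots,0)$ for output $N$.
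All remaining predictions are zero.
Since $\Lambda$ is even, all coordinates are integers, and they have $O(\log\Lambda)=O(k^2\log M)$ bits.

\emph{The agreements.} Let $\alpha_j$ be the coupling of anchor $j$ to output $j$.
Initially $\alpha_j\ge e^{-2}/N\ge1/L$.
Whenever $\alpha_j\ge1/L$, we can write
\begin{equation*}
s_j=\alpha_j[\bar y_j,\Lambda^2+\bar t_j],\quad\|\bar y_j\|\le2\Gamma L^2,\quad|\bar t_j|\le\Gamma^4 .
\end{equation*}
Direct calculation gives
\begin{equation}\label{exact}
\ip{[w,t]}{v_j}=\lambda_j\big(\ip{w}{\bar y_j}+t+t\bar t_j\Lambda^{-2}\big),
\end{equation}
where $\lambda_j=\alpha_j\Lambda^4\|s_j\|/(1+\|s_j\|^2)$. From
\begin{equation*}
\|s_j\|^2=\alpha_j^2\Lambda^6\big((1+\bar t_j\Lambda^{-2})^2+\|\bar y_j\|^2\Lambda^{-2}\big)
\end{equation*}
we get $|\lambda_j/\Lambda-1|\le\Gamma^8/\Lambda^2$.
Apart from the anchor, all predictions for output $j$ have $\|w\|,|t|\le\Gamma^4$.
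For them,
\begin{equation}\label{approx}
\big|\ip{[w,t]}{v_j}-\Lambda(\ip{w}{\bar y_j}+t)\big|\le3\Gamma^{16}/\Lambda\le1 .
\end{equation}

By (\ref{exact}), each anchor has agreement at least $\Lambda$ with its output.
Hence $\alpha_j$ increases, and these estimates hold at all times.
For starters and bridges we have $|\ip{w}{\bar y_j}|\le2\Gamma^2L^3\le\Gamma^3/2$.
So each starter has agreement at most $-\Lambda$ with its output, and each bridge has agreement at least $\Lambda$ with both of its outputs.
Zero predictions have agreement zero.
Consequently, at time $r$, each of the following is at most $e^2Ne^{-\Lambda r}$: the number $1-\alpha_j$, the coupling of starter $j$ to output $j$, and the total coupling of a bridge outside its two outputs.

Put $x_i=1/(1+e^{-\beta_i})$.
Up to these errors, a bridge contributes $x_iu_i^{(j)}$ to $\bar y_j$ and $(x_i-1)u_i^{(j')}$ to $\bar y_{j'}$.
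By the choice of $a_j$,
\begin{equation}\label{ybar}
\|\bar y_j(r)-y(x(r))^{(j)}\|\le e^{-\Lambda r/2},\qquad r\ge1 .
\end{equation}
Now (\ref{approx}) and (\ref{ybar}) give (\ref{D1}), because the extra prediction of the flag changes the increment of $\beta_f$ by at most $10$.
The base has $t=0$, so (\ref{exact}) and (\ref{ybar}) give (\ref{D2}).

\emph{The first iteration.} At time $0$, let $\rho_j\in[e^{-4},e^4]$ be the ratio of the couplings of starter $j$ and anchor $j$ to output $j$.
Then $\|\bar y_j(0)+\rho_j\Gamma\zeta^{(j)}\|\le2L^2$. By (\ref{approx}),
\begin{equation*}
\Big|\beta_i(1)+\Lambda\Gamma\sum_j\rho_j\ip{u_i^{(j)}}{\zeta^{(j)}}\Big|\le\Lambda L^4 .
\end{equation*}
The sum is at most $-e^{-4}$ for the flag and at least $e^{-4}$ for the base.
For $u_i=\omega\ee_{l-1}+\omega'\ee_l$ it is at least
\begin{equation*}
e^{-4}\omega'3000^l-e^4|\omega|3000^{l-1}\ge e^{-4},
\end{equation*}
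since $e^8<3000$ and $\omega'\ge2|\omega|$.
As $e^{-4}\Gamma-L^4\ge L^{9k+5}$, we obtain (\ref{D3}).

Theorem 2.1 now applies.
The number $x_f$ is a coupling coefficient, so 1) follows.
It falls by $0.98$ within two iterations, so (\ref{descent}) gives a decrease of $\Psi$ by at least $0.98^2/2>0.48$.
This proves 2).

For 3), note that $\|s_N\|=10c_{fN}\le10(1-x_f)$, which gives the first claim.
The logit $b_{fN}$ is nondecreasing, the logits of zero predictions are constant, and $x_f\to0$.
Hence $c_{fN}$ is eventually bounded away from zero.
Then $b_{fN}\to\infty$, so $c_{fN}\to1$ and $\|s_N\|\to10$. \eop

\subsection{Volume Expansion and Polarization}
For the rest of this section, let $K\ge1$ be an integer, and let the predictions lie in $K^{-1}\mathbb Z^d$ and have length at most $K$.
Every rational instance has this form.
Let $B(0)$ be uniform on $[-\delta,\delta]^{M\times N}$, where $0<\delta\le1$.
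Fix $0<\eta<1$ and put
\begin{equation*}
X=MNK/(\delta\eta)\ge2 .
\end{equation*}
The symbols $Q_0,Q_1,\dots$ denote positive integers bounded by absolute powers of $X$.
Note that $\|s_j\|\le MK$, that $|b_{ij}(r)|\le1+Kr$, and that $F$ is $\sqrt N$-Lipschitz.

\head{Lemma 3.2} The routing map $G:B(r)\mapsto B(r+1)$ is injective and continuously differentiable.
Its Jacobian determinant is at least $1+J$, where
\begin{equation*}
J=\sum_{i,j}c_{ij}(1-c_{ij})\,\hat u_{j|i}^T\nabla^2\chi(s_j)\hat u_{j|i}\ge0 .
\end{equation*}

\head{Proof} We use the matrix form of \cite{ye}: $G(B)=B-\nabla\Psi(C)$ with $C=\nabla\Phi(B)$ and $\Phi(B)=\sum_i\ln\sum_je^{b_{ij}}$.
If $G(B)=G(B')$, the concavity of $\Psi$ gives $\ip{B-B'}{C-C'}\le0$.
The left side is a sum of symmetrized divergences, so $C=C'$ and then $B=B'$.

The Jacobian is $I+(-\nabla^2\Psi)(\nabla^2\Phi)$.
A product of two positive semidefinite matrices has nonnegative eigenvalues, so the determinant is at least $1+\tr((-\nabla^2\Psi)(\nabla^2\Phi))$.
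The first factor links only entries in the same column of $C$, and the second links only entries in the same row.
Thus only diagonal terms contribute to the trace, which equals $J$. \eop

\head{Definition 3.2} The \emph{polarization defect} is $\Delta=(\sum_j\Delta_j^2)^{1/2}$, where
\begin{equation*}
\Delta_j=\min\Big\{\|s_j\|,\ \sum_i\min(c_{ij},1-c_{ij})\|\hat u_{j|i}\|\Big\}.
\end{equation*}
The \emph{rounded point} $p=(p_1,\dots,p_N)$ has $p_j=0$ if $\Delta_j=\|s_j\|$, and $p_j=\sum_{i:c_{ij}>1/2}\hat u_{j|i}$ otherwise.

\smallskip
Thus $p(r)$ lies in the lattice $K^{-1}\mathbb Z^{Nd}$, with $\|p_j(r)\|\le MK$ and $\|S(r)-p(r)\|\le\Delta(r)$.

\head{Lemma 3.3} With probability at least $1-\eta$, the following hold for all $r\ge0$ and all $i,j$ with $\hat u_{j|i}\ne0$:
\begin{gather}
\sum_{t\le r}\Delta(t)^2\le Q_1\ln(r+2),\label{G1}\\
\dist(s_j(r),K^{-1}\mathbb Z^d)\ge\frac{c_{ij}(r)(1-c_{ij}(r))}{(r+2)^{Q_1}}.\label{G2}
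\end{gather}

\head{Proof} Let $\mathcal B_r=[-1-Kr,1+Kr]^{M\times N}$.
By Lemma 3.2 and a change of variables, every measurable set $\mathcal A$ satisfies
\begin{equation}\label{volume}
\mathbb E\Big[\mathbf 1_{B(r)\in\mathcal A}\prod_{t<r}(1+J(t))\Big]\le\frac{\vol(\mathcal A\cap\mathcal B_r)}{(2\delta)^{MN}} .
\end{equation}
First let $\mathcal A$ be the whole space.
By Markov's inequality and a union bound, with probability at least $1-\eta/2$,
\begin{equation*}
\prod_{t<r}(1+J(t))\le\frac{4r^2}{\eta}\Big(\frac{1+Kr}{\delta}\Big)^{MN}
\end{equation*}
for all $r\ge1$.
Since $J\le MK^2$, we have $J\le(1+MK^2)\ln(1+J)$.
Also $\Delta_j^2$ is at most the product of the two terms that define $\Delta_j$, and a nonzero prediction has length at least $1/K$.
So (\ref{hess}) gives $\Delta^2\le2K(1+M^2K^2)^2J$.
Taking logarithms proves (\ref{G1}).

For (\ref{G2}), put $\xi=(r+2)^{-Q_1}$ with $Q_1$ so large that $K\xi\le1/2$.
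Fix all logits except $b_{ij}$.
Then $s_j=s'+c\,\hat u_{j|i}$ with $s'$ fixed and $c=c_{ij}$, and $b_{ij}$ equals $\ln(c/(1-c))$ plus a constant.
Choose a nonzero coordinate of $\hat u_{j|i}$.
If (\ref{G2}) fails, then
\begin{equation*}
|c-c_0|\le K\xi\,c(1-c)
\end{equation*}
for some $c_0$ at which that coordinate of $s'+c_0\hat u_{j|i}$ lies in $K^{-1}\mathbb Z$.
Both $c_0/c$ and $(1-c_0)/(1-c)$ are then within $K\xi$ of $1$.
So $c_0\in(0,1)$, and $b_{ij}$ is within $4K\xi$ of the logit that corresponds to $c_0$.
There are at most $K^2$ such $c_0$, so the bad values of $b_{ij}$ have measure at most $8K^3\xi$.
By (\ref{volume}), the probability of failure is at most $8K^3\xi((1+Kr)/\delta)^{MN}$.
For a suitable $Q_1$, the sum over $r,i,j$ is at most $\eta/2$. \eop

\smallskip
Inequality (\ref{G1}) quantifies the polarization observed in \cite{paik,ye}: the defect exceeds $\varepsilon$ in at most $Q_1\varepsilon^{-2}\ln(r+2)$ of the first $r$ iterations.

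\subsection{The Upper Bound}
We now assume (\ref{G1}) and (\ref{G2}).
For a lattice point $p$ with all $\|p_j\|\le MK$, put $g_{ij}=\ip{\hat u_{j|i}}{\nabla\chi(p_j)}$.
Then $|g_{ij}|\le K$, and $g_{ij}|g_{ij}|$ is a fraction with the integer denominator $K^2(K^2+K^2\|p_j\|^2)^2$.
Hence two different numbers $g_{ij}$ differ by at least $\gamma=1/Q_2$, where $Q_2$ does not depend on $p$.
Put $\rho=\gamma/(4K)$.
Distinct lattice points are at least $4\rho$ apart.

Call a time $t$ \emph{good} if $t\ge Q_0$ and $\Delta(t)\le t^{-1/3}$.
We take $Q_0$ so large that $Q_0^{-1/3}\le\rho/2$ and that, by (\ref{G1}), every interval $[R,2R]$ with an integer $R\ge Q_0$ contains a good time.
We enlarge $Q_0$ once more in Lemma 3.5; no other constant depends on it.
For a good time $t$, the \emph{exit time} $t'\le\infty$ is the first $r>t$ with $\|S(r)-p(t)\|>\rho$.

\head{Lemma 3.4} Let $t$ be good.
Either $t'\le e^{Q_7t}$, or there is a local minimizer $C^*$ of $\Psi$ with
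\begin{equation*}
\|C(r)-C^*\|_F\le e^{-\gamma r/4}\le1/4\quad\text{for all }r\ge Q_3t .
\end{equation*}

\head{Proof} Let $p=p(t)$, and let $Z_i$ be the set of $j$ that maximize $g_{ij}$.
Let $\tilde C(r)$ be $C(r)$ with each row $i$ conditioned on $Z_i$, and put $\tilde S(r)=S(\tilde C(r))$.
For $t\le r<t'$, every agreement is within $\gamma/4$ of $g_{ij}$, by (\ref{hess}).
So for $t\le r\le t'$, the mass of row $i$ outside $Z_i$ is at most
\begin{equation*}
N\exp\big(2+2Kt-\gamma(r-t)/2\big).
\end{equation*}
For a suitable $Q_3$ and $t_1=Q_3t\le r\le t'$, this gives
\begin{equation}\label{face}
\|C(r)-\tilde C(r)\|_F,\ \|S(r)-\tilde S(r)\|\le e^{-\gamma r/4}\le\rho .
\end{equation}
We may assume $t'>t_1$. There are two cases.

\emph{Case 1: for each $i$, either $|Z_i|=1$ or $\hat u_{j|i}=0$ for all $j\in Z_i$.}
Then $\tilde C(r)$ is a constant matrix $C^*$, and $S(C^*)$ is a lattice point.
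It is within $2\rho$ of $p$, so it equals $p$.
A finite $t'$ would now contradict (\ref{face}), so $t'=\infty$.
If a feasible $C$ has total mass $\omega$ outside the sets $Z_i$, then $\|S(C)-p\|\le2K\omega$.
By (\ref{hess}),
\begin{equation*}
F(S(C))\le F(p)-\gamma\omega+2K^2\omega^2 .
\end{equation*}
Thus $C^*$ is a local minimizer of $\Psi$.

\emph{Case 2: there are $i$ and $j\in Z_i$ with $|Z_i|\ge2$ and $\hat u_{j|i}\ne0$.}
Put $t_2=Q_6t$, with $Q_6\ge Q_3$ chosen below, and $R=\lceil e^{t_2}\rceil$.
Suppose that $t'>2R$, and take a good time $r'\in[R,2R]$.
Then $p(r')=p$, so $\|S(r')-p\|\le R^{-1/3}$.

Let $t_1\le r\le t_2$, so that $R^{-1/3}\le e^{-\gamma r/4}$.
The linear function $\ip{\nabla F(p)}{\cdot}$ has the same value $\sum_{i'}\max_{j'}g_{i'j'}$ at $\tilde S(r)$ and at $\tilde S(r')$.
By (\ref{face}),
\begin{equation*}
\ip{\nabla F(p)}{S(r)-p}\ge-3\sqrt Ne^{-\gamma r/4}.
\end{equation*}
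By (\ref{descent}),
\begin{equation*}
F(S(r))\le F(S(r'))\le F(p)+\sqrt Ne^{-\gamma r/4}.
\end{equation*}
Combining these two bounds with (\ref{cubic}) gives
\begin{equation}\label{close}
\|S(r)-p\|\le Q_4e^{-\gamma r/12},\qquad t_1\le r\le t_2 .
\end{equation}
Two logits of row $i$ in $Z_i$ differ by at most $2+2Kt_1$ at time $t_1$.
Their difference changes by at most $2K\|S(r)-p\|$ at time $r$, and these changes have a geometric bound by (\ref{close}).
Since $|Z_i|\ge2$, we conclude from (\ref{face}) and the preceding mass estimate that $c_{ij}(1-c_{ij})\ge e^{-Q_5t}$ at time $t_2$.
Neither $Q_4$ nor $Q_5$ depends on $Q_6$.
Now (\ref{G2}) and (\ref{close}) give
\begin{equation*}
(Q_6t+2)^{-Q_1}e^{-Q_5t}\le Q_4e^{-\gamma Q_6t/12}.
\end{equation*}
For a suitable $Q_6$, this is false for every $t\ge1$.
Hence $t'\le2R\le e^{Q_7t}$. \eop

\head{Lemma 3.5} If $t$ is good and $t'<\infty$, then every good time $t^+\in[t',2t']$ satisfies $F(p(t^+))>F(p(t))$.

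\head{Proof} Let $p=p(t)$, and let $t''\ge t$ be the last good time before $t'$.
Then $p(t'')=p$.
The interval $[t''+1,2t''+2]$ contains a good time, so $t'\le4t''$. Hence
\begin{equation*}
F(S(t''))\ge F(p)-2\sqrt N\,(t')^{-1/3}.
\end{equation*}
Let $r_1\ge t''$ be the last time before $t'$ with $\|S(r_1)-p\|\le\rho/2$.
For $r_1<r<t'$, the point $S(r)$ is more than $\rho/2$ from the lattice, so $\Delta(r)>\rho/2$.
By (\ref{G1}),
\begin{equation*}
t'-r_1\le1+4Q_1\rho^{-2}\ln(t'+2).
\end{equation*}
Between $r_1$ and $t'$, the point $S$ moves by at least $\rho/2$, so $C$ moves by at least $\rho/(2K\sqrt M)$.
By (\ref{descent}) and the Cauchy--Schwarz inequality,
\begin{equation*}
F(S(t'))-F(S(r_1))\ge\frac{\rho^2}{4K^2M(t'-r_1)}\ge\frac1{Q_8\ln t'} .
\end{equation*}
Since $F(S(r))$ is nondecreasing and $t^+$ is good,
\begin{equation*}
F(p(t^+))\ge F(p)+\frac1{Q_8\ln t'}-3\sqrt N\,(t')^{-1/3}.
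\end{equation*}
For a suitable $Q_0$, the right side exceeds $F(p)$ whenever $t'\ge Q_0$. \eop

\head{Lemma 3.6} The number of different points $p(t)$ at good times is at most
\begin{equation*}
H=\min\big\{(N+1)^M,\ 2^{N+1}(MN^2)^{Nd-1}\big\}.
\end{equation*}

\head{Proof} Each input contributes to at most one $p_j$, which gives the first bound.

For the second, put $V_j=\sum_{r<t}v_j(r)$ and $l_{ij}=\ip{\hat u_{j|i}}{V_j}$, so that $|b_{ij}(t)-l_{ij}|\le1$.
Suppose that $\Delta_j<\|s_j\|$ and $\hat u_{j|i}\ne0$.
Then $\min(c_{ij},1-c_{ij})\le K\rho\le1/(10N)$, since we may take $Q_2\ge10N$.
Recall that $e^2<10$.
If $c_{ij}>1/2$, it follows that $l_{ij}>l_{ij'}$ for all $j'\ne j$.
Otherwise $l_{ij}<l_{ij'}$ for some $j'$.

These strict inequalities survive a small perturbation of $V\in\mathbb R^{Nd}$.
So $p(t)$ is determined by the set $\{j:\Delta_j=\|s_j\|\}$ together with a region of the arrangement of the nontrivial hyperplanes $l_{ij}=l_{ij'}$.
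An arrangement of $m\ge1$ hyperplanes through the origin of $\mathbb R^D$ has at most $2\sum_{q<D}\binom{m-1}{q}\le2m^{D-1}$ regions \cite{cover}.
Here $m\le MN^2$ and $D=Nd$. \eop

\head{Theorem 3.2} There is an absolute integer constant $c$ with the following property.
Put $T^*=\tow(H+\log^*X+c)$.
With probability at least $1-\eta$, we have $T\le T^*$, and there is a local minimizer $C^*$ of $\Psi$ such that
\begin{equation*}
\|C(r)-C^*\|_F\le e^{-r/X^c}\quad\text{for all }r\ge T^* .
\end{equation*}

\head{Proof} Work on the event of Lemma 3.3, and take a good time $t^{(1)}\le2Q_0$.
If the first alternative of Lemma 3.4 holds at $t^{(l)}$, then Lemma 3.5 gives a good time $t^{(l+1)}\le2\exp(Q_7t^{(l)})$ with a larger value of $F(p)$.
By Lemma 3.6, the second alternative must hold at $t^{(l)}$ for some $l\le H$.

Put $Q_9=4(Q_3+Q_7)$.
The numbers $z_l=Q_9t^{(l)}$ satisfy $z_{l+1}\le2Q_9e^{z_l/4}\le e^{z_l}$, and $\log^*z_1\le\log^*X+O(1)$.
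Hence $Q_3t^{(l)}\le T^*$ for a suitable $c$, and Lemma 3.4 gives both claims. \eop

\head{Corollary 3.1} Let $\delta=1$.
Let $h(M,N,d)$ be the least $h$ such that every instance with $K\le2^{M^3}$ has $T\le\tow(h)$ with probability at least $1/2$.
As $M\to\infty$:
\begin{enumerate}
\item for fixed $N,d\ge2$,
\begin{equation*}
\Omega(M^{Nd-N-1})\le h(M,N,d)\le O(M^{Nd-1});
\end{equation*}
\item for fixed $N\ge2$, $\max_d h(M,N,d)=2^{\Theta(M)}$.
\end{enumerate}

\head{Proof} The upper bounds follow from Theorem 3.2 with $\eta=1/2$.
For the lower bounds, apply Theorem 3.1.
In 1), take $W=N$, $k=Nd-N-1$ and $n=\lfloor(M-2N-2)/(3k)\rfloor$.
In 2), take $W=N-1$, $n=3$, $k=\lfloor(M-2N-2)/9\rfloor$ and $d=k+2$. \eop

\section{Examples}
The times in Theorem 3.1 are too long to simulate, so we illustrate the results with exact consequences in place of experiments.

\subsection{Layer Sizes}
With two output capsules in the plane, the choice $W=2$, $k=1$ gives a tower of height $\lfloor(M-6)/3\rfloor$ for $M\ge12$.

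The distribution experiment of \cite{ye} also uses $d=2$.
If the number of planar outputs may grow, take $N=k+2$, $W=N-1$, $n=3$ and $M=11k+6$.
Then one capsule appears filtered out for $\tow(3^k)$ iterations, and its length afterwards tends to $100/101$.

The routing layer of \cite{sabour} has $M=1152$, $N=10$ and $d=16$.
The choice $W=9$, $n=3$, $k=125$ fits these sizes.
It gives the same behavior with a tower of height $3^{125}>10^{59}$.

\subsection{The Role of the Assumptions}
Local optimality in Theorem 3.2 needs the random initialization.
Take one input capsule with the same nonzero prediction for two outputs, and $B(0)=0$.
Then $C(r)=(\frac12,\frac12)$ for all $r$, and this point maximizes $\Psi$.
On the other hand, letting $\eta\to0$ in Theorem 3.2 shows that, for rational predictions and every $\delta\in(0,1]$, routing converges to a local minimizer almost surely.

Exponential height needs predictions with many bits.
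The value $F(p)$ depends only on the integers $K^2\|p_j\|^2\le M^2K^4$.
So the proof of Theorem 3.2 also works with $(M^2K^4+1)^N$ in place of $H$.
For fixed $N$, the height $2^{\Omega(M)}$ in Corollary 3.1 therefore requires $\log K=\Omega(M)$.

\section{Conclusion}
In this paper, we bounded the convergence time of dynamic routing from both sides.
Although the objective decreases at every iteration, the worst-case time is a tower of exponentials.
For a fixed number of outputs, its height is polynomial in $M$ in fixed dimension and exponential in $M$ in general.
A capsule that looks filtered out for this whole time can still be active in the limit.

Three questions remain open.
In fixed dimension, the two bounds on the height differ by a factor of order $M^N$.
The upper bound is proved for arbitrarily small random initial logits, but not for $B(0)=0$ itself.
Finally, the lower bound uses exact ties and long prediction vectors, and we have not proved it for predictions of length at most one.

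\begin{thebibliography}{99}
\bibitem{sabour} S. Sabour, N. Frosst, and G. E. Hinton, ``Dynamic routing between capsules,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{hinton} G. E. Hinton, S. Sabour, and N. Frosst, ``Matrix capsules with EM routing,'' in \emph{Proc. ICLR}, 2018.
\bibitem{wang} D. Wang and Q. Liu, ``An optimization view on dynamic routing between capsules,'' in \emph{ICLR Workshop}, 2018.
\bibitem{paik} I. Paik, T. Kwak, and I. Kim, ``Capsule networks need an improved routing algorithm,'' in \emph{Proc. ACML}, 2019.
\bibitem{ye} D. Ye, J. Li, and Y. Shen, ``The convergence of dynamic routing between capsules,'' arXiv:2501.06240, 2025.
\bibitem{chenso} H. Chen and A. M.-C. So, ``On the iterate convergence of Bregman projected gradient method,'' arXiv:2608.05035, 2026.
\bibitem{du} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh, ``Gradient descent can take exponential time to escape saddle points,'' in \emph{Proc. NeurIPS}, 2017.
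\bibitem{li} G. Li, Y. Wei, Y. Chi, and Y. Chen, ``Softmax policy gradient methods can take exponential time to converge,'' \emph{Mathematical Programming}, vol. 201, 2023.
\bibitem{ana} I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, ``(Doubly) exponential lower bounds for follow the regularized leader in potential games,'' arXiv:2601.23248, 2026.
\bibitem{pan} I. Panageas, N. Patris, S. Skoulakis, and V. Cevher, ``Exponential lower bounds for fictitious play in potential games,'' in \emph{Proc. NeurIPS}, 2023.
\bibitem{haken} A. Haken and M. Luby, ``Steepest descent can take exponential time for symmetric connection networks,'' \emph{Complex Systems}, vol. 2, 1988.
\bibitem{sima} J. \v{S}\'{\i}ma and P. Orponen, ``Exponential transients in continuous-time Liapunov systems,'' \emph{Theoretical Computer Science}, vol. 306, 2003.
\bibitem{cheung} Y. K. Cheung and G. Piliouras, ``Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games,'' in \emph{Proc. COLT}, 2019.
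\bibitem{cover} T. M. Cover, ``Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,'' \emph{IEEE Transactions on Electronic Computers}, vol. EC-14, 1965.
\end{thebibliography}

\end{document}
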